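# DR3 Can Destroy the Convergence of Overparameterized TD-Learning at Every Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

DR3 is an explicit regularizer for offline reinforcement learning that penalizes the dot product of the features on the two sides of a Bellman backup. Since it was designed to stabilize temporal difference (TD) learning, one might expect it to be harmless when TD already converges. We show that it need not be. We study two-layer diagonal linear networks trained on random on-policy transitions of a reversible Gaussian Markov chain. With high probability, plain TD converges exponentially fast to zero TD error. After adding DR3 with *any* positive coefficient, the Q-function fails to converge, by an amount that does not shrink with the coefficient. The cause is that the network can lower the penalty by rescaling its layers, which turns DR3 into a vanishing $\ell_1$ penalty. Its only possible limits are sparse interpolants, and we prove that all of these exponentially many solutions are unstable. Freezing the last layer restores convergence.

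## 1 Introduction

Value functions trained by offline TD-learning often degrade when training is prolonged. Kumar et al. (2022) attribute this to an implicit regularizer that co-adapts the features of consecutive state-action pairs. Their remedy, DR3, penalizes the dot product of these features and performs well on many benchmarks. The theory behind it, however, describes TD *before* the penalty is added. Does the regularized algorithm converge?

In this paper, we answer this question for two-layer diagonal linear networks, a standard model for studying implicit regularization (Woodworth et al., 2020). We choose a favorable setting: the data are on-policy, the chain is reversible, the updates are noiseless, and the true value function may be representable. TD without DR3 converges in this setting, and so does supervised regression with DR3. TD with DR3 does not.

Our first contribution is to identify what DR3 selects. Over long times it minimizes a weighted $\ell_1$ norm subject to interpolation, and its coefficient does not affect the solution. Second, we prove that on typical datasets this rules out convergence of TD for every positive coefficient and every discount factor in $(0,1)$. Earlier negative results on regularized TD use constructed off-policy examples (Manek & Kolter, 2022). Our main tool is a superexponential bound on the probability that a shifted and correlated Gaussian matrix is stable. Finally, we show that freezing the last layer removes the problem.

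## 2 Preliminaries

We evaluate a fixed policy from $n$ transitions $(x_i,r_i,x_i')$, where $x\in\mathbb R^d$ encodes a state-action pair. The Q-function is $Q_\theta(x)=\sum_j w_j\phi_j(x)$, and the TD errors are $e_i=Q_\theta(x_i)-r_i-\gamma Q_\theta(x_i')$. The DR3 penalty is $\overline{\mathcal R}=\sum_i\phi(x_i)^\top\phi(x_i')$. Kumar et al. (2022) use it as a last-layer approximation to $\Delta=\sum_i\nabla Q_\theta(x_i)^\top\nabla Q_\theta(x_i')$. We study the small-step limit of TD with DR3 coefficient $c\ge0$:
$$\dot\theta=-\sum_i e_i\nabla Q_\theta(x_i)-\frac c2\nabla\overline{\mathcal R}.\tag{1}$$

A diagonal linear network has $\phi_j(x)=u_jx_j$, so $Q_\theta(x)=\beta^\top x$ with $\beta_j=w_ju_j$. Let $X,X'\in\mathbb R^{n\times d}$ have rows $x_i,x_i'$. We write $X_j$ for a column and $X_S$ for a set of columns. Put
$$B=X-\gamma X',\qquad e=B\beta-r,\qquad h=X^\top e,\qquad s_j=X_j^\top X_j',\qquad a_j=cs_j .$$
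Then $\overline{\mathcal R}=\sum_js_ju_j^2$, and Equation 1 becomes
$$\dot u_j=-w_jh_j-a_ju_j,\qquad \dot w_j=-u_jh_j.\tag{2}$$
A stop-gradient on $\phi(x_i')$ only halves $c$. With $D_j=w_j^2-u_j^2$ and $W_j=w_j^2+u_j^2=(D_j^2+4\beta_j^2)^{1/2}$, we have
$$\dot\beta_j=-W_jh_j-a_j\beta_j,\qquad \dot D_j=2a_ju_j^2=a_j(W_j-D_j).\tag{3}$$
We call unit $j$ *top-heavy* if $D_j>0$. We call a matrix $K$ *unstable* if it has an eigenvalue with negative real part, so that $\dot e=-Ke$ has a growing solution. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

## 3 The Long-Run Effect of DR3 on TD-Learning

We first identify the solutions that DR3 prefers (Section 3.1), and then show that TD cannot converge to them (Section 3.2).

### 3.1 Rescaling and How It Turns DR3 Into an $\ell_1$ Penalty

Shrinking a feature while enlarging its output weight lowers $\overline{\mathcal R}$ without changing $Q_\theta$. DR3 therefore breaks the usual conservation law between layers (Du et al., 2018), at any depth.

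**Proposition 3.1 (Growth of the last layer).** *Suppose that a block of parameters $u_j$ enters only $\phi_j$, and that $\phi_j$ is positively homogeneous of degree one in $u_j$, as for a ReLU unit. Along Equation 1, for any error signal $e(t)$,*
$$\tfrac{d}{dt}\big(w_j^2-|u_j|^2\big)=2c\sum_i\phi_j(x_i)\phi_j(x_i').$$
*If $c>0$, $u_j$ is bounded and $w_j^2\sum_i\phi_j(x_i)\phi_j(x_i')\to F_j>0$, then $w_j^2\sim2\sqrt{cF_jt}$.*

*Proof.* Euler's identity gives $w_j\partial_{w_j}Q=u_j^\top\nabla_{u_j}Q$ and $u_j^\top\nabla_{u_j}\overline{\mathcal R}=2\sum_i\phi_j(x_i)\phi_j(x_i')$. This proves the first claim. For the second, $D=w_j^2-|u_j|^2$ satisfies $(D+O(1))\dot D\to2cF_j$, so $D\to\infty$ and $D^2\sim4cF_jt$. ∎

The weight $w_j^2$ acts as a learning rate for unit $j$. Units that contribute more to $Q_\theta$ thus learn faster, and the others become negligible. In supervised learning the outcome can be determined exactly.

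**Proposition 3.2 (Regression with DR3).** *Let $X$ have rank $n$, let all $s_j>0$, and let $q\ne0$. Suppose that $\sum_j\sqrt{s_j}|\beta_j|$ has a unique minimizer $\beta^*$ subject to $X\beta=q$, and that the units in its support start top-heavy. Then for every $c>0$, Equation 2 with $e=X\beta-q$ satisfies $\beta(t)\to\beta^*$.*

The proof is in Appendix A. By Proposition 3.1, the gradient dot product $\Delta=\sum_js_jW_j$ tends to infinity along this trajectory. The practical penalty thus increases the quantity it was meant to reduce.

### 3.2 Theoretically Characterizing TD-Learning With DR3

**Our setup.** Fix $\gamma,\rho\in(0,1)$ and $\varsigma>0$. The transitions are independent, with
$$x_i'=\rho x_i+\sqrt{1-\rho^2}\,z_i,\qquad r_i=R(x_i,x_i')+\xi_i .$$
Here $x_i,z_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,\varsigma^2)$ are independent, and $R$ is any function with $\mathbb ER^2\le1$. These are samples from a stationary reversible chain. As in a subsampled replay buffer, the successors $x_i'$ are in-distribution but out-of-sample. The $L^2$ distance between two Q-functions under the stationary law is $|\beta-\tilde\beta|$.

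**Assumptions.** We let $n\to\infty$ with $n\log^2n\le d\le\exp(n^{1/200})$. "With high probability" means with probability tending to one.

**Theorem 3.3 (DR3 destroys convergence).** *The following hold with high probability.*

**(1)** *Draw $w_j\sim\mathcal N(0,1)$ and $u_j\sim\mathcal N(0,1/d)$ independently. For $c=0$, TD converges exponentially fast to a point with zero TD error.*

**(2)** *There is $\epsilon_*>0$, depending only on the dataset, with the following property. For every $c>0$ and Lebesgue-almost every initialization with at least $n$ top-heavy units, either $\beta(t)$ is unbounded or*
$$\limsup_{t,t'\to\infty}|\beta(t)-\beta(t')|\ge\epsilon_* .$$

The initialization in (1) has $(1-o(1))d$ top-heavy units, so (2) applies to it.

A proof is given in Appendix B, and we sketch it here. Suppose that $\beta(t)$ nearly converges. Then $W_j\approx2\sqrt{cs_jt}\,|\beta_j|$, and we show that $\beta$ must be close to a *sparse interpolant*: a vector $\beta^S$ supported on a set $S$ of size $n$ with $B\beta^S=r$. Near it, Equation 3 gives $\dot e\approx-2\sqrt{ct}\,K_{S,1/2}\,e$, where
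$$K_{S,p}=B_S\operatorname{diag}\big(s_j^p|\beta^S_j|\big)_{j\in S}X_S^\top .$$
The trajectory chooses $S$ as a function of the data, so we must exclude all $\binom dn$ candidates.

**Lemma 3.4 (Every sparse interpolant is unstable).** *With high probability, $K_{S,p}$ is unstable for all $S$ of size $n$ and both $p\in\{0,\frac12\}$.*

**Interpretation of Theorem 3.3.** A wide network is stable because its matrix $B\operatorname{diag}(W)X^\top$ averages over $d\gg n$ units, which suppresses chance correlations between inputs and out-of-sample successors. To converge under DR3, the network would have to concentrate this average on $n$ units, where those correlations cause instability.

Feature dot products do not reveal the failure. The ratio $\overline{\mathcal R}/\sum_i|\phi(x_i)|^2$ equals $\rho+o(1)$ for all $u\ne0$. It never reaches the level $1/\gamma$ at which Proposition 3.2 of Kumar et al. (2022) predicts non-convergence.

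**Is the last-layer approximation to blame?** Not entirely. Penalizing $\Delta$ itself stops the rescaling, but it also induces sparsity.

**Proposition 3.5 (Full DR3 and weight decay).** *Replace $\overline{\mathcal R}$ in Equation 1 by $\Delta$ or by $|\theta|^2$. With high probability there is $c_*>0$ such that, for $0<c<c_*$, every fixed point is linearly unstable.*

The proof is in Appendix E.

**Takeaways.**
- DR3 acts as a vanishing $\ell_1$ penalty, whose long-run preference does not depend on $c$.
- This preference is compatible with convergence of regression, but not of TD with out-of-sample backups.

## 4 Restoring Convergence by Freezing the Last Layer

The mechanism above requires the output weights to adapt. This suggests training only the features.

**Proposition 4.1 (DR3 with a frozen last layer).** *Fix $w=(1,\dots,1)$ and train only $u$. With high probability, for every $c>0$ and every initialization, TD with DR3 converges exponentially fast. The limit satisfies $|e|\le C\,(cn/d)\,|r|$, where $C$ depends only on $\gamma$ and $\rho$.*

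The proof is in Appendix E. The penalty, data and function class are the same as in Theorem 3.3.

## 5 Related Work

Kumar et al. (2022) introduce DR3, and Yue et al. (2023) and Qiao et al. (2026) give other accounts of the instability it targets. We know of no earlier convergence analysis of TD with the DR3 penalty.

The closest result is due to Manek & Kolter (2022), who construct off-policy linear examples in which ridge regularization induces divergence or gives vacuous solutions. Theorem 3.3 concerns typical on-policy data, trains both layers, and covers all coefficients. It also differs from the nonlinear counterexample of Tsitsiklis & Van Roy (1997): our chain is reversible, so the population TD update is a gradient (Ollivier, 2018). Thomas (2022) and Xiao et al. (2022) study overparameterized TD with fixed features. Our difficulty is that the active features are selected using the same data.

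The link between weight decay on a product parameterization and the lasso is known (Hoff, 2017), and the fixed points in Proposition 3.5 solve, on their supports, the $\ell_1$-regularized TD equations of Kolter & Ng (2009). The logarithmic potential in Appendix A is borrowed from work on Physarum dynamics (Bonifaci et al., 2012; Straszak & Vishnoi, 2016). Weighing exponentially many equilibria against a superexponential cost of stability follows Ben Arous et al. (2021), whose matrices have an explicit eigenvalue density. We instead combine concentration of spectral statistics (Guionnet & Zeitouni, 2000) with small-ball arguments in the style of Sankar et al. (2006) and Nguyen (2018).

## 6 Discussion

We showed that a regularizer designed to stabilize TD-learning can make a convergent run non-convergent, however its coefficient is tuned. This does not contradict the finite-time gains reported for DR3. Apart from Proposition 3.1, our results concern diagonal linear networks in continuous time, without target networks, and we report no experiments. The proof requires very large $n$ and gives no explicit $\epsilon_*$. We also do not decide whether the Q-function diverges or oscillates, or whether the TD error tends to zero meanwhile. Extending the analysis to fully connected ReLU networks is a natural next step.

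## References

- Ben Arous, Fyodorov & Khoruzhenko. Counting equilibria of large complex systems by instability index. *PNAS*, 2021.
- Bonifaci, Mehlhorn & Varma. Physarum can compute shortest paths. *SODA*, 2012.
- Du, Hu & Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.
- Guionnet & Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 2000.
- Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Stat. Data Anal.*, 2017.
- Kolter & Ng. Regularization and feature selection in least-squares temporal difference learning. *ICML*, 2009.
- Kumar, Agarwal, Ma, Courville, Tucker & Levine. DR3: Value-based deep reinforcement learning requires explicit regularization. *ICLR*, 2022.
- Manek & Kolter. The pitfalls of regularization in off-policy TD learning. *NeurIPS*, 2022.
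- Nguyen. Random matrices: overcrowding estimates for the spectrum. *J. Funct. Anal.*, 2018.
- Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv, 2018.
- Qiao, Yue, Wang, Deng & Ren. Less is more: clustered cross-covariance control for offline RL. *ICLR*, 2026.
- Sankar, Spielman & Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.
- Straszak & Vishnoi. IRLS and slime mold: equivalence and convergence. arXiv, 2016.
- Szarek. Condition numbers of random matrices. *J. Complexity*, 1991.
- Thomas. On the role of overparameterization in off-policy temporal difference learning with linear function approximation. *NeurIPS*, 2022.
- Tsitsiklis & Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control*, 1997.
- Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
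- Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
- Xiao et al. Understanding and leveraging overparameterization in recursive value estimation. *ICLR*, 2022.
- Yue et al. Understanding, predicting and better resolving Q-value divergence in offline-RL. *NeurIPS*, 2023.

# Appendices

Constants $C,c'>0$ may change from line to line. Auxiliary notation is local to each appendix.

## A Proof of Proposition 3.2

Equation 2 is now the gradient flow of $\mathcal L=\frac12(|e|^2+P)$, where $P=\sum_ja_ju_j^2$. Hence the solution is global, $u$ is bounded, and $|\dot u|^2\le-\dot{\mathcal L}$.

Let $\Omega(\beta)=\sum_j\sqrt{a_j}|\beta_j|$ and $\Omega_*=\Omega(\beta^*)$. Linear programming duality gives $y$ with $|X_j^\top y|\le\sqrt{a_j}$ and $y^\top q=\Omega_*$. Put $I=C_0+4\int_0^t\mathcal L$ and $\chi=2\mathcal LI/\Omega_*^2$. Since $\sum_j\dot D_j=2P\le4\mathcal L$, a large $C_0$ ensures $|w|^2+|y|^2\le I$. By Cauchy–Schwarz,
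$$\Omega_*\le\Omega(\beta)+|y||e|\le|w|\sqrt P+|y||e|\le\Omega_*\sqrt\chi .\tag{4}$$
It suffices to show that $\mathcal L\to0$ and $\chi\to1$. Then $\beta$ is bounded, and each limit point is a minimizer.

Summing over the support of $\beta^*$, let $g=\sum_j\pi_j\log D_j$ with $\pi_j=\sqrt{a_j}|\beta_j^*|/\Omega_*$. Then $g\le\log I=O(\log t)$. Jensen's inequality gives
$$\dot g\ge2\sum_j\pi_ja_j\frac{u_j^2}{w_j^2}\ge\frac2{\Omega_*^2}\Big(\sum_ja_j\frac{u_j}{w_j}\beta_j^*\Big)^2 .$$
We have $a_ju_j/w_j=-h_j-\dot u_j/w_j$ and $w_j^2\ge D_j(0)>0$. Also $-h^\top\beta^*=|e|^2-h^\top\beta=2\mathcal L+u^\top\dot u$. The inner sum is therefore $2\mathcal L+O(|\dot u|)$, and
$$\dot g\ge8\mathcal L^2/\Omega_*^2-C\mathcal L|\dot u|=\chi\dot I/I-C\mathcal L|\dot u|.\tag{5}$$

Young's inequality and Equation 5 give $t\mathcal L(t)^2\le\int_0^t\mathcal L^2=O(\log t)$. Thus $\mathcal L\to0$, and $2\mathcal L|\dot u|\le\mathcal L^{5/2}-\dot{\mathcal L}\mathcal L^{-1/2}$ is integrable. Using $g\le\log I$ in Equation 5 now yields $\int(\chi-1)\,d\log I<\infty$.

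By Equation 4, $\chi\ge1$. Hence $I\dot I=2\Omega_*^2\chi$ forces $I\to\infty$. Finally, $\chi/I$ is nonincreasing. So whenever $\chi\ge1+2\epsilon$, we have $\chi\ge1+\epsilon$ on a preceding interval of fixed length in $\log I$. This cannot happen at arbitrarily late times, so $\chi\to1$. ∎

## B Proof of Theorem 3.3

### B.1 Conditions on the Data

By Bernstein's inequality, with high probability $s_j=(\rho+o(1))n$ and $|X_j|^2=(1+o(1))n$ uniformly in $j$. On this event, almost surely:

- **(G1)** $X_S^\top B_S$ is invertible whenever $|S|\le n$. In particular, any $n$ columns of $X$, or of $B$, are independent.
- **(G2)** $r$ is not in the span of $n-1$ columns of $B$.
- **(G3)** For $|S|=n+1$ and $p\in\{0,\frac12,1\}$, no vector $(\pm s_j^p)_{j\in S}$ lies in the range of $X_S^\top$.

Indeed, the determinant in (G1) is a nonzero polynomial in the inputs, and $r$ has a density given the inputs. For (G3) with $p>0$, the $s_j$ have a joint density given $X$. For $p=0$, the range is a uniformly random hyperplane.

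We also use a standard consequence of Bernstein's inequality and a net (Vershynin, 2018, proof of Theorem 4.6.1). For independent $g_j\sim\mathcal N(0,I_{2n})$ and fixed weights $\omega_j\geq0$, with probability at least $1-2e^{-n}$,
$$\Big\|\sum_j\omega_j(g_jg_j^\top-I)\Big\|\le C\big(\sqrt n\,|\omega|+n\max_j\omega_j\big).\tag{6}$$
We apply it to $g_j=(X_j,Z_j)$, where $Z$ has rows $z_i$.

### B.2 Lemmas Used in the Proof

Fix a dataset satisfying these conditions and the conclusion of Lemma 3.4, and let $c>0$. Say that a trajectory is *$\delta$-trapped at $S$ from time $T$* if, for all $t\ge T$ and all $j$,
$$|\beta(t)-\beta^S|\le1,\qquad\Big|\frac{W_j(t)}{2\sqrt{ct}}-\sqrt{s_j}\,|\beta_j^S|\Big|\le\delta .$$

**Lemma B.1 (Nearly convergent trajectories are trapped).** *For every $\delta>0$ there is $\epsilon>0$, depending only on $\delta$ and the data, such that the following holds. If at least $n$ units start top-heavy, $\beta$ is bounded, and $\limsup_{t,t'\to\infty}|\beta(t)-\beta(t')|<\epsilon$, then the trajectory is $\delta$-trapped at some $S$ from some time.*

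*Proof.* Since $h$ is bounded, the solution is global. Each $D_j$ is nondecreasing and $u_j^4+D_ju_j^2=\beta_j^2$, so $u$ is bounded. From $(D_j^2)'=4a_j(\beta_j^2-u_j^4)$ we get $D_j=O(\sqrt t)$. Equation 3 then gives $\int_0^tu_j^4=O(\sqrt t)$, so
$$D_j^2=4a_j\int_0^t\beta_j^2+O(\sqrt t),\qquad W_j=|D_j|+O(1).\tag{7}$$

Once a unit is top-heavy, $\psi_j=\operatorname{artanh}(u_j/w_j)$ is defined. It is bounded because $\sinh2\psi_j=2\beta_j/D_j$, and it satisfies
$$\dot\psi_j=-h_j-a_j\beta_j/D_j .\tag{8}$$
Moreover, $\beta_j^2/D_j^2=(u_j^2/D_j)(1+u_j^2/D_j)\le C\dot D_j/D_j$. Integrating Equation 8 and using Cauchy–Schwarz gives $\int_0^th_j=O(\sqrt{t\log t})$. This holds for $n$ units, so $\int_0^te=o(t)$ by (G1).

Let $\beta^\circ$ be a limit point of the time averages of $\beta$. Then $B\beta^\circ=r$, and eventually $|\beta(t)-\beta^\circ|\le\epsilon$. By Equation 7, both $|D_j|/(2\sqrt{a_jt})$ and $W_j/(2\sqrt{a_jt})$ are eventually within $2\epsilon$ of $|\beta_j^\circ|$.

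If $|\beta_j^\circ|\ge\sqrt\epsilon$ and $\epsilon$ is small, then $D_j\to+\infty$. Integrating Equation 8 gives, for large $t$,
$$-X_j^\top\frac1{\sqrt{ct}}\int_0^te=\sqrt{s_j}\,\big(\operatorname{sign}\beta_j^\circ+O(\sqrt\epsilon)\big),$$
with an absolute implied constant. The finitely many vectors in (G3) have positive distance from the corresponding ranges. So for $\epsilon$ below a threshold depending only on the data, there are at most $n$ such indices.

Choose a set $S$ of size $n$ containing them. Then $B\beta^\circ=r$ and (G1) give $|\beta^\circ-\beta^S|\le C\sqrt\epsilon$, with $C$ depending only on the data. Taking $\epsilon$ small finishes the proof. ∎

**Lemma B.2 (Almost no trajectory is trapped).** *For each $S$ of size $n$ there is $\delta_S>0$, depending only on the data, such that for every $c>0$, the initializations that become $\delta_S$-trapped at $S$ form a null set.*

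*Proof.* Let $G$ be the block-diagonal matrix on $\mathbb R^{2d}$ with blocks $-\operatorname{diag}(\sqrt{s_j}|\beta_j^S|)X^\top B$ and $0$. It has the same nonzero eigenvalues as $-K_{S,1/2}$, so one has positive real part. Choose $\lambda>0$ below that real part, and different from the real part of every eigenvalue.

Take the difference of Lyapunov quadratic forms on the expanding and contracting subspaces of $G-\lambda$. After scaling, this gives a symmetric $H$ and a vector $v$ with
$$H(G-\lambda)+(G-\lambda)^\top H\succeq I,\qquad v^\top Hv>0 .$$
Set $\delta_S=(4\|H\|\|X^\top B\|)^{-1}$.

Consider two trajectories that are $\delta_S$-trapped at $S$ from time $T$, and let $\nu=(\beta-\tilde\beta,D-\tilde D)$. In Equation 3, $W$ is Lipschitz in $(\beta,D)$, and $h$ is uniformly bounded on trapped trajectories. Hence
$$\dot\nu=2\sqrt{ct}\,(G\nu+E),\qquad|E|\le\big(\delta_S\|X^\top B\|+Ct^{-1/2}\big)|\nu|,$$
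where $C$ depends only on $c$ and the data. For large $T$ we have $|E|\le|\nu|/(2\|H\|)$, and therefore
$$\tfrac d{dt}\,\nu^\top H\nu\ge4\lambda\sqrt{ct}\;\nu^\top H\nu .$$
Since $|\nu|=O(\sqrt t)$, this forces $\nu^\top H\nu\le0$ at time $T$.

The Borel set of trapped states $(\beta,D)$ at time $T$ thus meets each line parallel to $v$ at most once. It is null by Fubini's theorem. Preimages of null sets are null under $(u,w)\mapsto(\beta,D)$, which is a local diffeomorphism almost everywhere, and under the time-$T$ flow map. A union over large integers $T$ completes the proof. ∎

### B.3 Main Proof

For part (2), apply Lemma B.1 with $\delta=\min_S\delta_S$ to obtain $\epsilon_*$, and then apply Lemma B.2.

For part (1), write $W=\operatorname{diag}(W_j)$ and $\mu=\int_0^te$. With high probability, $\sum_jW_j(0)=(1+o(1))d$, $\sum_jW_j(0)^2=O(d)$ and $\max_jW_j(0)=O(\log d)$. Equation 6 then gives
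$$\|BW(0)X^\top-(1-\gamma\rho)dI\|=o(d),\qquad\|BW(0)^{1/2}\|\,\|XW(0)^{1/2}\|=O(d).$$
When $c=0$, we have $w_j\pm u_j=(w_j(0)\pm u_j(0))\exp(\mp X_j^\top\mu)$, so $|\log(W_j/W_j(0))|\le2|X_j^\top\mu|$.

As long as $\max_j|X_j^\top\mu|$ is below a small constant, the symmetric part of $BWX^\top$ is therefore at least $\frac12(1-\gamma\rho)dI$. During this time $\dot e=-BWX^\top e$ contracts exponentially, and $|\mu|\le C|e(0)|/d$.

Since $\mathbb E|e(0)|^2=O(n)$, with high probability $|e(0)|\le\sqrt n\log n$. Then $|X_j^\top\mu|\le Cn\log n/d=o(1)$, so the condition holds forever. Hence $e\to0$ exponentially fast, and $\mu$ and the parameters converge exponentially fast. ∎

## C Proof of Lemma 3.4

### C.1 Lemmas Used in the Proof

Singular values are listed in **increasing** order, and $L=n^{1/100}$. We use two facts about an $n\times n$ matrix $\Gamma$ with independent $\mathcal N(0,1/n)$ entries. First, $\mathbb P(\|\Gamma\|>2+t)\le e^{-nt^2/2}$. Second, there are absolute constants such that, for $2\le j\le n/2$ (Szarek, 1991, Theorem 1.2),
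$$\mathbb P\big(c_1j/n\le\sigma_j(\Gamma)\le c_2j/n\big)\ge1-Ce^{-c_3j^2}.\tag{9}$$
The following estimate is proved in Appendix D.

**Lemma C.1 (Stability is superexponentially unlikely).** *Fix $\kappa\in(0,\frac1{10})$ and let $k=\lceil\kappa n\rceil$. Let $A,M$ be deterministic real $n\times n$ matrices, with $M$ invertible and*
$$\|A\|\le L,\qquad\sigma_{3k}(A)\le\sqrt\kappa/4,\qquad\sigma_k(M)\ge e^{-L}\|M\| .$$
*For $n\ge n_0(\kappa)$, the matrix $(A+\Gamma)M$ is unstable with probability at least $1-\exp(-n^{1.1})$.*

### C.2 Main Proof

Fix $S$ and $p$, and drop the subscript $S$. We first treat a deterministic $r\ne0$, which we may scale to have $|r|=1$. All failure events are intersected with the high-probability event that $1\le s_j\le2n$ for all $j$.

The matrix $B$ is a positive multiple of $A+\Gamma$, where
$$A=\frac X{\tau\sqrt n},\qquad\Gamma=-\frac Z{\sqrt n},\qquad\tau=\frac{\gamma\sqrt{1-\rho^2}}{1-\gamma\rho}.$$
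Choose $\kappa<\frac1{10}$ with $4c_2\kappa/\tau\le\sqrt\kappa/4$, and let $k'=\lceil k/2\rceil$. Call $\omega\in(0,\infty)^n$ *spread* if all $|\log\omega_j|\le n^2$ and its $k'$-th smallest entry is at least $e^{-L/2}\max_j\omega_j$.

**Fixed weights.** Let $\omega$ be deterministic and spread, and put $M=\operatorname{diag}(\omega)X^\top$. Then $\sigma_k(M)\ge\sigma_{k'}(\operatorname{diag}\omega)\,\sigma_{k'}(X)$. By Equation 9 and the norm bound, the hypotheses of Lemma C.1 hold except with probability $\exp(-c'n^{1.02})$. Conditioning on $X$ gives
$$\mathbb P\big(B\operatorname{diag}(\omega)X^\top\text{ is not unstable}\big)\le\exp(-c'n^{1.02}).\tag{10}$$

**The true weights are spread.** Let $\omega_j=|s_j|^p|\beta_j^S|$, and let $\bar\omega$ be obtained by rounding each $\log\omega_j$ up to a multiple of $1/n$.

The entries of $B$ are i.i.d. centered Gaussians. By rotation invariance, $B^{-1}r$ has the law of $\vartheta/\zeta$, where $\vartheta$ is uniform on the sphere and $\zeta$ is distributed as an entry of $B$. So $|\log\bar\omega_j|\le n^2$ for all $j$, except with probability $e^{-c'n^2}$.

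Write $\vartheta$ as a normalized Gaussian vector. The probability that $k'$ of its coordinates are below $e^{-L/3}$ in magnitude is at most $2^n(ne^{-L/3})^{k'}+e^{-c'n^2}$. Hence $\bar\omega$ is spread except with probability $\exp(-c'n^{1.01})$.

**Removing the dependence on the data.** We absorb the rounding error into the lengths of the Gaussian vectors $g_j=(X_j,Z_j)\in\mathbb R^{2n}$. Fix a spread grid point $\omega^\circ$ and set $\tilde g_j=(\omega_j/\omega_j^\circ)^{1/2}g_j$. If $\tilde B,\tilde X$ are built from the $\tilde g_j$, then exactly
$$K_{S,p}=\tilde B\operatorname{diag}(\omega^\circ)\tilde X^\top .$$

Condition on the directions of all the $g_j$. Scaling $g_j$ by $t$ multiplies $s_j$ by $t^2$, divides $\beta_j^S$ by $t$, and leaves the other coordinates unchanged. So $\omega_j$ is a constant times $|g_j|^{2p-1}$, and
$$\log|\tilde g_j|=(p+\tfrac12)\log|g_j|+\text{const}.$$
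This change of variables is injective, with inverse Jacobian at most $2^n$.

The density of $\log|g_j|$ is proportional to $|g_j|^{2n}e^{-|g_j|^2/2}$. On $\{\bar\omega=\omega^\circ\}$ we have $e^{-1/(2n)}\le|\tilde g_j|/|g_j|\le1$. The density at $g_j$ is thus at most $3$ times the density at $\tilde g_j$. By Equation 10,
$$\mathbb P\big(\bar\omega=\omega^\circ,\ K_{S,p}\text{ is not unstable}\big)\le6^n\exp(-c'n^{1.02}).$$
There are at most $(2n^3+1)^n$ spread grid points. For each deterministic $r\neq0$, the total failure probability is therefore at most $\exp(-c'n^{1.01})$.

**Union bound.** Given the inputs, the actual reward vector has density at most $(2\pi\varsigma^2)^{-n/2}$. Also $|r|\le n$ with high probability. Integrating over this ball costs a factor $e^{Cn\log n}$. Summing over $S$ and $p$ costs $2d^n\le2\exp(n^{1.005})$. The resulting bound tends to zero. ∎

## D Proof of Lemma C.1

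### D.1 Notation and Proof Strategy

Constants may depend on $\kappa$, and $n$ is large. Scale so that $\|M\|=1$. For $z\in\mathbb C$ put
$$N=M^{-1},\qquad A_z=A+zN,\qquad T_z=A_z+\Gamma,\qquad\ell(z)=\log|\det T_z|,$$
$$U_v(z)=\tfrac12\log\det(A_zA_z^*+v)-\tfrac{nv}2,\qquad U(z)=\max_{v\ge0}U_v(z).$$
If $\lambda_i$ are the eigenvalues of $(A+\Gamma)M$, then $\ell(z)=\sum_i\log|z+\lambda_i|+\text{const}$. If this matrix is not unstable, $\ell$ is harmonic on $\operatorname{Re}z>0$, with $|\nabla\ell|\le n/\operatorname{Re}z$.

We show that $U$ is far from harmonic, while $\ell$ is close to $U$ at many points. At a single point, $T_z$ is nearly singular with too large a probability for our purpose. The key step is to show that this is very unlikely at many points at once.

**Lemma D.1 (Small balls).** *Let $V\in\mathbb C^{n\times j}$, $j\le n$, have least singular value at least $\sigma>0$, and let $g\sim\mathcal N(0,I_n)$ be real. For any $b$, $\mathbb P(|g^\top V-b|\le\epsilon)\le(2\epsilon/\sigma)^j$.*

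*Proof.* For real $y$ we have $|y^\top V|^2=y^\top\operatorname{Re}(VV^*)y$. The matrix $\operatorname{Re}(VV^*)\succeq\frac12VV^*$ has $j$ eigenvalues that are at least $\sigma^2/2$. The event confines each of the corresponding $j$ coordinates of $g$ to a fixed interval of length $2\sqrt2\epsilon/\sigma$. ∎

### D.2 Main Proof

**Step 1: $U$ is not harmonic.** The values $\sigma_j(M)$ for $k<j\le2k$ lie in $[e^{-L},1]$. By pigeonhole, there is $m_*\in[e^{-L},\sigma_{2k}(M)]$ such that $[m_*,3m_*]$ contains at least $k/(2L)$ of them. Let $\varrho=\sqrt\kappa\,m_*/16$, and consider the disc of radius $\varrho$ about $z_0=3\varrho$.

The matrix $z_0N$ has norm at most $\sqrt\kappa/4$ on a subspace of codimension $2k$. Hence $\sigma_k(A_{z_0})\le\sqrt\kappa/2$. The derivative
$$2\partial_vU_v(z_0)=\operatorname{tr}(A_{z_0}A_{z_0}^*+v)^{-1}-n$$
is decreasing, positive at $v=\kappa/2$, and nonpositive at $v=1$. Fix the maximizer $v\in[\kappa/2,1]$, so that $U_v(z_0)=U(z_0)$.

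Differentiating in $z$ and $\bar z$ gives the Laplacian
$$\nabla^2U_v=2v\operatorname{tr}\big[N^*(A_zA_z^*+v)^{-1}N\,(A_z^*A_z+v)^{-1}\big].$$
We have $A_zA_z^*+v\preceq2|z|^2NN^*+3L^2$, and likewise with the factors reversed. So on the disc,
$$\nabla^2U_v\ge2v\sum_j\frac{\sigma_j(M)^{-2}}{\big(2|z|^2\sigma_j(M)^{-2}+3L^2\big)^2}\ge\frac{c'n}{L^5\varrho^2}.$$
Consequently,
$$\operatorname*{mean}_{|z-z_0|=\varrho}U_v(z)\ge U(z_0)+c'n^{0.95}.\tag{11}$$
Also $|\nabla U_v|=|\operatorname{tr}[(A_zA_z^*+v)^{-1}NA_z^*]|\le CnL/\varrho$ on the disc, as one sees by writing $N=(A_z-A)/z$.

**Step 2: Regularized determinants are close to $U$.** Fix $z$. For $0\le\eta\le1$ let $f_\eta=\frac12\log\det(T_zT_z^*+\eta^2)$, and let $\mathcal D(t)=\det(A_zA_z^*+t)$.

Distinct minors of $\Gamma$ are orthogonal in $L^2$, and a minor of size $i$ has second moment $i!/n^i$. Expanding by Cauchy–Binet, with $[t^l]$ denoting a coefficient, gives
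$$\mathbb Ee^{2f_\eta}=\sum_l[t^l]\mathcal D\;\sum_{i\le l}\binom li^2\frac{i!}{n^i}\eta^{2(l-i)}=\mathbb E\,\mathcal D(|\eta+\zeta|^2).$$
Here $\zeta$ is a complex Gaussian for which $n|\zeta|^2$ is exponential with mean one.

For a lower bound, $\mathbb Ee^{2f_\eta}\ge\mathbb E\mathcal D(|\zeta|^2)\ge\max_te^{-nt}\mathcal D(t)=e^{2U}$. For an upper bound, use $|\eta+\zeta|^2\le(1+\eta)(|\zeta|^2+\eta)$, together with
$$\mathcal D\big((1+\eta)^2t\big)\le(1+\eta)^{2n}\mathcal D(t)\le e^{2n\eta+2U+nt}.$$
Taking $t=(|\zeta|^2+\eta)/(1+\eta)$ and integrating gives
$$2U\le\log\mathbb Ee^{2f_\eta}\le2U+3n\eta+\log(2/\eta).$$

The function $\sigma\mapsto\frac12\log(\sigma^2+\eta^2)$ is $\frac1{2\eta}$-Lipschitz. By the Hoffman–Wielandt inequality, so is $f_\eta$ as a function of the entries of $\sqrt n\,\Gamma$. Gaussian concentration gives
$$0\le\log\mathbb Ee^{2f_\eta}-2\mathbb Ef_\eta\le\frac1{2\eta^2},\qquad\mathbb P(|f_\eta-\mathbb Ef_\eta|>t)\le2e^{-2\eta^2t^2}.$$
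Now set $\eta=n^{-1/5}$. Except with probability $\exp(-n^{1.2})$,
$$|f_\eta-U|\le5n^{0.8}\quad\text{and}\quad|f_{2\eta}-U|\le5n^{0.8}.\tag{12}$$

**Step 3: Few singular values are very small.** Suppose that $\sigma_j(T_z)\le t$. Then $\|YT_z\|\le t$ for some $j\times n$ matrix $Y$ with orthonormal rows. Choose a set $J$ of $j$ columns maximizing $|\det Y_J|$. By Cramer's rule, the entries of $Y_J^{-1}Y$ have modulus at most one, so $\|Y_J^{-1}\|\le n$. Each row of $T_z$ indexed by $J$ is therefore within $nt$ of the span of the rows outside $J$.

For fixed $J$, condition on the rows outside $J$, and take an orthonormal $n\times j$ matrix $V$ that they annihilate. Apply Lemma D.1 to each of the $j$ remaining independent rows. Summing over $J$,
$$\mathbb P(\sigma_j(T_z)\le t)\le n^j(2n^{3/2}t)^{j^2}\le(n^3t)^{j^2}.$$
Hence, except with probability $n\exp(-n^{1.2})$,
$$\sigma_j(T_z)\ge n^{-3}\exp(-n^{1.2}/j^2)\quad\text{for all }j.\tag{13}$$

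**Step 4: $T_z$ is not nearly singular at many points.** Let $m=\lfloor n^{0.6}\rfloor$ and $\delta=\exp(-n^{0.65})$. Fix $z_1,\dots,z_m$ in the unit disc, at mutual distance at least $e^{-2L}$. We claim that
$$\mathbb P\big(\sigma_1(T_{z_i})\le\delta\text{ for all }i\big)\le\exp(-n^{1.2}).\tag{14}$$
Let $F$ be this event intersected with $\{\|A+\Gamma\|\le n\}$. The latter event fails with probability at most $e^{-n^2}$.

On $F$, choose unit vectors $l_i$ with $|l_i^*T_{z_i}|\le\delta$. Draw $y$ independently and uniformly from the real unit sphere. With conditional probability at least $\frac12$, all $|l_i^*y|\ge n^{-3}$. Call the joint event $F'$, so that $\mathbb P(F)\le2\mathbb P(F')$.

Condition on $y$ and $(I-yy^\top)\Gamma$. The row $\sqrt n\,y^\top\Gamma$ remains standard Gaussian. As functions of the conditioned variables, choose unit vectors $\nu_i$ in the kernel of $(I-yy^\top)T_{z_i}$, and let $V=[\nu_1,\dots,\nu_m]$. Since $T_{z_i}\nu_i$ is a multiple of $y$, on $F'$ we have
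$$|T_{z_i}\nu_i|=|y^\top T_{z_i}\nu_i|\le n^3\delta .\tag{15}$$

Thus $|(\hat K+z_i)\nu_i|\le n^3\delta$ for $\hat K=M(A+\Gamma)$. The $\nu_i$ are approximate eigenvectors for separated eigenvalues, which makes them independent. To quantify this, let
$$\Pi_i=\prod_{j\ne i}\frac{\hat K+z_j}{z_j-z_i},\qquad\Lambda=e^{3Lm}\le\exp(3n^{0.61}).$$
Each factor has norm at most $e^{3L}$, so $\|\Pi_i\|\le\Lambda$. Telescoping gives $|\Pi_i\nu_j-\mathbf 1_{i=j}\nu_j|\le m\Lambda n^3\delta$. For a unit vector $\alpha\in\mathbb C^m$, pick $i$ with $|\alpha_i|\ge m^{-1/2}$. Then
$$\Lambda|V\alpha|\ge|\Pi_iV\alpha|\ge m^{-1/2}-m^{3/2}\Lambda n^3\delta\ge\tfrac12m^{-1/2}.$$

So $F'$ implies $\sigma_1(V)\ge(2\sqrt m\Lambda)^{-1}$, a property of the conditioned variables alone. Given this property, Lemma D.1 bounds the probability that Equation 15 holds for all $i$ by $(n^5\Lambda\delta)^m\le\delta^{m/2}$. This proves Equation 14.

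**Step 5: A lower bound on $\ell$.** Suppose that Equations 12 and 13 hold at $z$, and that $\sigma_1(T_z)>\delta$. Writing $\sigma_j=\sigma_j(T_z)$,
$$f_{2\eta}-f_\eta=\tfrac12\sum_j\log\Big(1+\frac{3\eta^2}{\sigma_j^2+\eta^2}\Big)\le10n^{0.8}.$$
Each $\sigma_j<\eta$ contributes at least $0.4$, so there are at most $25n^{0.8}$ of these. Each $\sigma_j\ge\eta$ contributes at least $\frac12\log(1+\eta^2/\sigma_j^2)$, which is its contribution to $f_\eta-\ell$.

Use $\sigma_j>\delta$ for $j\le j_0=\lceil n^{0.275}\rceil$, and Equation 13 for larger $j$. We obtain
$$f_\eta-\ell\le10n^{0.8}+\sum_{\sigma_j<\eta}\log\frac1{\sigma_j}\le10n^{0.8}+j_0n^{0.65}+75n^{0.8}\log n+\frac{n^{1.2}}{j_0}.$$
Hence $\ell(z)\ge U(z)-n^{0.93}\ge U_v(z)-n^{0.93}$.

**Step 6: Conclusion.** Place $n^2$ equally spaced points on the circle of Step 1, and divide it into $n$ equal arcs. The points are separated by at least $\varrho/n^2\ge e^{-2L}$. Except with probability $Cn^3\exp(-n^{1.2})\le\exp(-n^{1.1})$, two things hold:

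- Equations 12 and 13 hold at all these points and at $z_0$.
- By Step 4, each arc contains one of these points with $\sigma_1(T_z)>\delta$.

Suppose that, on this event, $(A+\Gamma)M$ is not unstable. By the two gradient bounds, $\ell-U_v$ varies by $O(L)$ along each arc. The mean value property, Step 5 and Equation 11 then give
$$\ell(z_0)=\operatorname*{mean}_{|z-z_0|=\varrho}\ell(z)\ge U(z_0)+c'n^{0.95}-n^{0.93}-O(L).$$
This contradicts $\ell(z_0)\le f_\eta(z_0)\le U(z_0)+5n^{0.8}$. ∎

## E Proofs of Propositions 3.5 and 4.1

**Proof of Proposition 3.5.** Both penalties equal $\sum_j\lambda_jW_j$, with $\lambda_j=s_j$ or $\lambda_j=1$. In the coordinates $p_j^\pm=w_j\pm u_j$, the flow is
$$\dot p_j^\pm=-(c\lambda_j\pm h_j)p_j^\pm,\qquad4\beta_j=(p_j^+)^2-(p_j^-)^2.$$
At a fixed point, at most one of $p_j^\pm$ is nonzero, and $h_j=-c\lambda_j\operatorname{sign}\beta_j$ on the support $S$ of $\beta$. By (G3), $|S|\le n$. By (G1),
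$$\beta_S=(X_S^\top B_S)^{-1}\big(X_S^\top r-c(\lambda_j\operatorname{sign}\beta_j)_{j\in S}\big).$$
There are finitely many supports and sign patterns, so we may fix one and let $c\to0$.

If $|S|<n$, then $e$ tends to a nonzero limit by (G2). So some $j$ has $|h_j|>c\lambda_j$ for small $c$. Both $p_j^\pm$ then vanish, and one of the Jacobian eigenvalues $-(c\lambda_j\pm h_j)$ is positive.

If $|S|=n$, then $\beta\to\beta^S$. The Jacobian block of the nonzero coordinates is similar to $-2\operatorname{diag}(|\beta_j|)_{j\in S}X_S^\top B_S$. Its spectrum tends to that of $-2K_{S,0}$, so Lemma 3.4 gives an eigenvalue with positive real part. ∎

**Proof of Proposition 4.1.** With $\Sigma=\operatorname{diag}(s_j)$, the flow is linear:
$$\dot\beta=-(c\Sigma+X^\top B)\beta+X^\top r.$$
It converges exponentially if $z+c\Sigma+X^\top B$ is invertible whenever $\operatorname{Re}z\ge0$. Equivalently, $J(z)=I+B(z+c\Sigma)^{-1}X^\top$ must be invertible.

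Uniformly in $j$, $z$ and $c$, we have $(z+c\rho n)/(z+cs_j)=1+o(1)$. Equation 6 with unit weights therefore gives
$$J(z)=(1+\zeta)I+\zeta E,\qquad\zeta=\frac{(1-\gamma\rho)d}{z+c\rho n},\qquad\|E\|=o(1).$$
Since $\operatorname{Re}\zeta>0$, we have $|1+\zeta|\ge|\zeta|$. Thus $J(z)$ is invertible, with $\|J(z)^{-1}\|\le2/|\zeta|$. At the limit point, $e=-J(0)^{-1}r$, which gives the stated bound. ∎
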